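# Variable Selection for Clustering with Gaussian Mixtures: the Criterion Keeps Half of the Noise, the Stepwise Algorithm None

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maugis, Celeux and Martin-Magniette select clustering variables with a BIC criterion and, an exhaustive search being out of reach, run a stepwise algorithm in its place. This article asks whether the two select the same variables. For mixtures with a known number of components and an unknown common variance matrix they do not, and the algorithm is the one that is right. The maximizer of the criterion asymptotically solves a balanced separator problem in the conditional independence graph of the variables. It declares half of a growing set of pure noise variables relevant. On the same data, with probability tending to one, the algorithm stops exactly at the relevant set, wherever it is started. This holds with $n$ observations and up to $\gamma n$ variables, for any $\gamma<1$ (up to $n^\gamma$ in the single case of two clusters and one relevant variable). Neither a compact parameter space nor well separated clusters are required.

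**Key-words:** Variable Selection, Model-based Clustering, BIC, Stepwise Algorithm, High-dimensional Consistency

## 1 Introduction

A clustering structure is often carried by a few of the recorded variables, while the others only blur it. When the clusters are described by a Gaussian mixture, the search for the useful variables becomes a choice between models. Fop and Murphy (2018) review this subject.

These models differ in their treatment of the discarded variables. Law *et al.* (2004) take them independent of the clustering variables. Raftery and Dean (2006) regress them on the whole set $S$ of clustering variables. Maugis *et al.* (2007, 2009a) regress them on a subset $J$ of $S$, score the couple $(S,J)$ with BIC, and explore the models with two embedded stepwise algorithms. Maugis *et al.* (2009b) add independent variables and parsimonious residual variances, so that discarded variables are less heavily penalized. The same stepwise comparison is used by Scrucca and Raftery (2018) and, after a lasso ranking, by Celeux *et al.* (2019).

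Two kinds of theoretical results are available. The first kind concerns the exact maximizer of the criterion. It is consistent for a fixed number of variables under a compactness assumption, provided that the true density singles out one assignment of the roles (Maugis *et al.*, 2007, 2009a, 2009b). Ho *et al.* (2025) extend this to missing data and also study the lasso-ranked procedure. The second kind concerns high dimension, but other estimators. Azizyan *et al.* (2013) and Verzelen and Arias-Castro (2017) treat sparse two-component mixtures by spectral and moment methods. Davis *et al.* (2021) study likelihood clustering with an unknown common variance matrix, without variable selection.

The stepwise algorithm is usually regarded as an approximate way of maximizing the criterion. In this paper we ask whether it does approximate the maximizer, and whether this would be desirable. Both answers are negative. The criterion rewards any large group of variables that can be cut off from the others, whether or not the group carries the clusters. With $K$ clusters and $s_0$ relevant variables, it fails as soon as more than $K+s_0$ noise variables are appended, and in the limit it keeps half of them (Theorems 1 and 2). The algorithm discards all of them, even when their number is proportional to the sample size (Theorem 3).

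The last result takes most of the work. The steps of the algorithm are not increments of the criterion, so even its termination has to be proved. Moreover, its first fits involve of the order of $n^2$ parameters and need not resemble the true mixture.

Sections 2 and 3 recall the criterion and the algorithm. The maximizer is described in Section 4 and the algorithm is analysed in Section 5. Three examples are worked out in Section 6, and Section 7 discusses consequences and limits. The likelihood and regression estimates are proved in three appendices.

## 2 Gaussian mixtures and the selection criterion

The observations $y_1,\dots,y_n\in\mathbb R^Q$, $Q\ge2$, are independent with density
$$h(y)=\sum_{k=1}^K p_k\,\phi(y\mid\mu_k,\Sigma),\tag{1}$$
where $K\ge2$ is known, the $p_k$ are positive and the $\mu_k$ are distinct. The fitted mixtures also have free proportions and a free common variance matrix. This is the form $[p_kLC]$, retained by Maugis *et al.* (2007) for their transcriptome data. Variables are selected one by one, and all likelihood maxima are global. We write $\lambda=\ln n$.

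Let $\Lambda=\Sigma^{-1}$. The set of relevant variables is
$$S_0=\{j:\ (\Lambda\mu_k)_j\text{ is not the same for all }k\},\qquad s_0=|S_0|.$$
Two variables $j\neq l$ are *neighbours* if $\Lambda_{jl}\ne0$. We denote by $\partial S$ the set of elements of $S$ having a neighbour outside $S$. In cluster $k$, the law of $y^{S^c}$ given $y^S$ is Gaussian with variance $(\Lambda_{S^cS^c})^{-1}$ and mean
$$(\Lambda_{S^cS^c})^{-1}\big[(\Lambda\mu_k)_{S^c}-\Lambda_{S^cS}\,y^S\big].\tag{2}$$

In model $(S,J)$, with $J\subseteq S$, the vector $y^S$ follows a mixture and $y^{S^c}$ follows a Gaussian linear regression on $y^J$ with a free variance matrix. A finite Gaussian mixture determines its distinct components and their weights (Yakowitz and Spragins, 1968). By (2), the model therefore contains $h$ if and only if $S\supseteq S_0$ and $J\supseteq\partial S$. Such a couple is called *correct*.

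The criterion is
$$\operatorname{crit}(S,J)=\mathrm{BIC}_{\rm clust}(y^S)+\mathrm{BIC}_{\rm reg}(y^{S^c}\mid y^J),$$
each BIC being twice the maximum loglikelihood minus $\lambda$ times the number of parameters. Any maximizer is denoted $(\hat S,\hat J)$.

Let $G(S)$ be twice the difference between the maximum loglikelihoods of the mixture and of a single Gaussian on $y^S$, with $G(\emptyset)=0$. Let $L(S,J)\ge0$ be twice the difference between the maximum loglikelihoods of the regressions of $y^{S^c}$ on $y^S$ and on $y^J$. Model $(S,J)$ has $K-1+Q(Q+3)/2-\Phi(S,J)$ parameters, where
$$\Phi(S,J)=|S\setminus J|\,|S^c|-(K-1)|S|.$$
Hence, up to a term that does not depend on $(S,J)$,
$$\operatorname{crit}(S,J)=G(S)-L(S,J)+\Phi(S,J)\,\lambda.\tag{3}$$

## 3 The stepwise algorithm

For $j\notin S$, an inner stepwise regression chooses a set $R\subseteq S$ of regressors for $y^j$. We use only one property of $R$: no deletion of a regressor, and no addition of an element of $S$, increases $\mathrm{BIC}_{\rm reg}(y^j\mid y^R)$. The variable $j$ is judged by
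$$D(S,j)=\mathrm{BIC}_{\rm clust}(y^{S\cup j})-\mathrm{BIC}_{\rm clust}(y^S)-\mathrm{BIC}_{\rm reg}(y^j\mid y^R).$$
If $\mathrm{RSS}(R)$ is the residual sum of squares of $y^j$ on $y^R$ and a constant, then
$$D(S,j)=G(S\cup j)-G(S)-(K-1)\lambda-\sigma(S,j),\qquad \sigma(S,j)=|S\setminus R|\,\lambda-n\ln\frac{\mathrm{RSS}(R)}{\mathrm{RSS}(S)}.\tag{4}$$
Formula (4) serves as the definition when $S=\emptyset$. A *round* of the algorithm consists of two steps.

**Exclusion step** The variable $j\in S$ minimizing $D(S\setminus j,j)$ is removed if this minimum is at most $0$.

**Inclusion step** The variable $j\notin S$ maximizing $D(S,j)$ is added if this maximum is positive.

The algorithm stops when a round makes no move. Maugis *et al.* (2007) start it from the full set. They also stop when a step undoes the preceding one, which cannot happen here since both decisions rest on the same value of $D$.

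## 4 The variables selected by the criterion

The following assumption allows the number of variables to grow.

**(H1)** The variables form a fixed set $X$ of size $d$ and a set $W$ of size $q=q_n\ge0$, with $Q=d+q\le\gamma n$ for some $\gamma<1$. The vector $y^X$ follows a fixed mixture of the form (1). The *noise variables* $y^j$, $j\in W$, are Gaussian, mutually independent and independent of $y^X$.

Translating or rescaling a variable changes no decision, so all variables are taken centered and the noise variables standard. Put $x=y^{S_0}$ and $U=X\setminus S_0$. Let $\varepsilon^j=y^j$ for $j\in W$. Let $\varepsilon^U$ be the residual of $y^U$ on $x$, multiplied by the inverse square root of its variance matrix. By (2), the $\varepsilon^j$, $j\notin S_0$, are independent standard Gaussian variables, independent of $x$. The same symbol denotes a variable and the vector of its $n$ observations.

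Let $h_S$ be the density of $y^S$, and $\phi_S$ the Gaussian density with the same mean and variance matrix $V_S$. The empirical variance matrix is $\hat V_S$. Put
$$g(S)=2\,\mathrm{KL}[h_S,\phi_S],$$
which is twice the negentropy index of projection pursuit (Huber, 1985).

Estimates are understood to hold on an event of probability tending to one, simultaneously for all the sets and variables concerned. In particular $o(\cdot)$ and $O(\cdot)$ are uniform. The positive constants $c,C$ depend only on $\gamma$ and on the law of $y^X$, and may change from line to line.

**Theorem 1.** *Let $Q$ and $h$ be fixed. With probability tending to one, $(\hat S,\hat J)$ is correct and maximizes $\Phi$ among the correct couples.*

For a correct couple, $J$ separates $S\setminus J$ from $S^c$ in the neighbour graph. The criterion thus looks for a small separator with two large sides.

*Proof.* We use Proposition 1 below, with $W=\emptyset$, and Lemma 1 of Appendix C.

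If $S\not\supseteq S_0$, then $G(S)-G(S_0)\le-cn$. If $S\supseteq S_0$, then
$$0\le G(S)-G(S_0)\le G(X)-G(S_0)=O_P(1).$$
In the latter case, if $J\not\supseteq\partial S$, a regressor with a nonzero coefficient is omitted and $L(S,J)/n$ has a positive limit. If $J\supseteq\partial S$, then $L(S,J)$ is the likelihood ratio statistic of a true linear hypothesis in a Gaussian regression, so it is $O_P(1)$.

By (3), incorrect couples lose an amount of order $n$. The criteria of two correct couples differ by $\lambda$ times the difference of their values of $\Phi$, plus $O_P(1)$. □

**Corollary 1.** *Let $Q$ and $h$ be fixed, and let $m=Q-s_0$ be the number of irrelevant variables.*

1. *If some irrelevant variable has $\nu$ irrelevant neighbours and $(\nu+1)(K+s_0)<m$, then $\mathbb P(\hat S=S_0)\to0$.*
2. *If all irrelevant variables are noise variables, then with probability tending to one their number $t$ in $\hat S$ maximizes $t(m-K-s_0+1-t)$. Thus $\mathbb P(\hat S=S_0)$ tends to $1$ if $m<K+s_0$, and to $0$ if $m>K+s_0$.*

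*Proof.* For the first point, add this variable and its neighbours to $S_0$, and call the result $S$. With $a=|S_0\setminus\partial S_0|\le s_0$,
$$\Phi(S,\partial S)-\Phi(S_0,\partial S_0)\ge(a+1)(m-\nu-1)-am-(K-1)(\nu+1)=m-(\nu+1)(K+a)>0.$$
For the second point, $\partial S=\emptyset$ for all $S\supseteq S_0$. The expression in the statement is $\Phi(S,\emptyset)-\Phi(S_0,\emptyset)$ for $|S|=s_0+t$. □

Consistency of the criterion therefore requires every irrelevant variable to be conditionally dependent on a fixed fraction of the others, once they are numerous.

**Remark about the consistency theorem of Maugis *et al.* (2007).** That theorem is not contradicted. It assumes that a single set $S$ gives a model containing $h$. For the form $[p_kLC]$ this fails whenever one variable is irrelevant, since every $S\supseteq S_0$ gives such a model. Removing the reducible parameters from each model restores identifiability. However, the remaining parameters are dense, so the suprema of the likelihoods are unchanged.

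**Theorem 2.** *Under (H1), if $q\to\infty$, then*
$$|\hat S|/Q=\tfrac12+O_P\big(Q^{-1/2}+\lambda^{-1/2}\big).$$
*In particular, the proportion of noise variables declared relevant tends to $1/2$ in probability.*

*Proof.* Fix $S^*\supseteq X$ of size $s=\lfloor Q/2\rfloor$. Regressing the other variables successively gives $L(S^*,\emptyset)=-n\sum_{l=1}^{Q-s}\ln B_l$, where $B_l$ has the Beta$\big(\frac{n-s-l}2,\frac s2\big)$ distribution. Since
$$\mathbb E[-\ln B_l]\le \mathbb E[B_l^{-1}-1]=\frac{s}{n-s-l-2},$$
we get $L(S^*,\emptyset)=O_P(Q^2)$.

Next, $G(\hat S)-G(S^*)\le G(X\cup W)-G(S_0)=O(Q\lambda)$. This follows from Proposition 1(i) if $Q\ge n/\lambda$, and from Proposition 1(iii) otherwise.

Comparing $(\hat S,\hat J)$ with $(S^*,\emptyset)$ in (3) now gives
$$|\hat S|(Q-|\hat S|)\ge\Phi(\hat S,\hat J)\ge Q^2/4-O_P(Q+Q^2/\lambda).$$
The left side equals $Q^2/4-(|\hat S|-Q/2)^2$. □

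The next proposition is proved in Appendix A. Its last part is a Wilks expansion, uniform over sets of size up to
$$N=\lceil n/\sqrt\lambda\,\rceil .$$
This cutoff satisfies both $N=o(n)$ and $n=o(N\lambda)$.

**Proposition 1.** *Assume (H1).*

*(i) $G$ is nondecreasing and $0\le G(S)\le Cn$.*

*(ii) $G(S)=ng(S)+o(n)$ for $|S|\le N+1$.*

*(iii) There is an orthogonal projector $\Pi$ of $\mathbb R^n$, of rank $K-1$, which depends only on the observations of $x$, vanishes on the constants and on the columns of $x$, and has the following property. If $S=S_0\cup T$ has at most $N+1$ elements and $y^S$ is an invertible linear image of $(x,\varepsilon^T)$, then*
$$G(S)-G(S_0)=(1+o(1))\sum_{j\in T}a_j,\qquad a_j=\|\Pi\varepsilon^j\|^2\le C\lambda .$$

The condition on $y^S$ holds when $U\subseteq T$. It holds for every set $T$ of irrelevant variables under (H2) below.

## 5 Consistency of the algorithm

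One more assumption is needed.

**(H2)** The variables of $U$ are conditionally independent given $x$. If $K=2$ and $s_0=1$, then $q\le n^\gamma$.

**Theorem 3.** *Under (H1) and (H2), with probability tending to one, the algorithm stops after $O(Q)$ rounds and returns $S_0$, whatever the starting set.*

The range $Q\le\gamma n$ cannot be extended to $\gamma=1$. For $Q>n-K$ the mixture likelihood on all the variables is unbounded, so the backward algorithm is undefined.

*Proof.* We use Proposition 1, Proposition 2 below and the lemmas of Appendix C. The run is divided into three stages.

**Large sets.** By (4) and the parts (i) of the two propositions, $D(S,j)\le Cn-|S|\lambda<0$ whenever $|S|\ge N$. While $|S|>N$, each round therefore removes a variable and adds none. Once $|S|\le N$, this remains true. Relevant variables may have been lost at this stage.

**Recovery of the relevant variables.** For $|S|\le N$, the parts (ii) give
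$$D(S,j)=n\,[g(S\cup j)-g(S)]-|S|\lambda+o(n).\tag{5}$$
By Lemma 1, $g$ is nondecreasing and takes at most $2^d$ values. Let $\Delta>0$ be the smallest gap between them. Call $j\in S$ *idle* if $g(S\setminus j)=g(S)$. Noise variables are always idle.

If $S$ has an idle element, then by (5) the candidate for exclusion is idle. If it has none, then $|S|\le d$, every $D(S\setminus j,j)$ is positive, and nothing is excluded. Hence *exclusions never decrease $g$*.

Suppose that $S\not\supseteq S_0$. By Lemma 1 some addition increases $g$, and by (5) the candidate for inclusion does so. Hence at most $2^d$ inclusions occur before $S\supseteq S_0$.

The algorithm cannot stop before that time. If $|S|\lambda\le\Delta n/2$, an inclusion is accepted. Otherwise $S$ contains a noise variable $j$, and $D(S\setminus j,j)<0$ by (5).

So $S\supseteq S_0$ after $O(Q)$ rounds. From then on no element of $S_0$ is idle, and none is excluded.

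**Elimination of the irrelevant variables.** Write $T=S\setminus S_0$ and $t=|T|$. A tilde denotes empirical centering. For distinct irrelevant variables put
$$c_{jl}=\frac{\langle\tilde\varepsilon^j,\tilde\varepsilon^l\rangle^2}{n},\qquad w_j(T)=\sum_{l\in T\setminus j}(\lambda-c_{jl})_+,\qquad \Psi(T)=\sum_{\{j,l\}\subseteq T}(\lambda-c_{jl})_+ .$$
For $j\notin S$, Proposition 1(iii) gives $G(S\cup j)-G(S)=a_j+o(|S|\lambda)$. With Proposition 2(iii), there is a positive sequence $\epsilon_n\to0$ such that
$$D(S,j)\le-c\lambda+\epsilon_n|S|\lambda,\tag{6}$$
$$|D(S,j)+w_j(T)|\le C\lambda+\epsilon_n|S|\lambda.\tag{7}$$

Suppose first that $t>\epsilon_n^{-1/2}$. The right side of (7) is then $o(t\lambda)$. By Lemma 4, the average of $w_j(T)$ over $j\in T$ is at least
$$(t-1)\lambda-C(t+\lambda)=(1-o(1))\,t\lambda .$$
By (7), the exclusion step removes some $j\in T$ with $w_j(T)\ge(1-o(1))t\lambda$, and $\Psi$ falls by this amount. The inclusion step may add a variable $l$. But (7) then forces $w_l(T\setminus j)=o(t\lambda)$, and $\Psi$ rises by only that amount.

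Over the round, $t$ does not increase and $\Psi$ falls by at least $t\lambda/2$. Since $0\le\Psi\le t^2\lambda/2$, the quantity $\sqrt\Psi$ falls by at least $\sqrt{\lambda/8}$. There are therefore at most $2Q$ such rounds.

Finally, when $t\le\epsilon_n^{-1/2}$, the right side of (6) is negative. Each round removes an element of $T$ and adds nothing, until the algorithm stops at $S_0$. □

The estimates of the regression term used above are proved in Appendix B.

**Proposition 2.** *Assume (H1) and (H2), and let $j\notin S$.*

*(i) $\sigma(S,j)\ge|S|\lambda-Cn$.*

*(ii) If $|S|\le N$, then $\sigma(S,j)=|S|\lambda+o(n)$.*

*(iii) If moreover $S\supseteq S_0$ and $T=S\setminus S_0$, then*
$$\sigma(S,j)=w_j(T)+O(\lambda)+o(|S|\lambda)\quad\text{and}\quad\sigma(S,j)\ge a_j-(K-1-c)\lambda-o(|S|\lambda).$$

## 6 Examples

The statements of this section are asymptotic consequences of the preceding analysis. No simulation is involved.

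**First example** In the first simulated design of Maugis *et al.* (2007), four clusters with identity variance lie in the plane, and eight standard noise variables are appended. Their algorithm finds the two relevant variables. By Corollary 1, the criterion with form $[p_kLC]$ keeps one or two noise variables.

The true form $[pLI]$ (equal proportions, common spherical variance) does worse. Every couple $(S,\emptyset)$ with $S\supseteq S_0$ still contains $h$. Its likelihood ratio statistic against $h$ is $O_P(1)$, since it is a submodel of the regular model (1). With $s=|S|$, it has $4s+1+(10-s)(13-s)/2$ parameters.

| Noise variables kept | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Parameters | 53 | 48 | 44 | 41 | 39 | **38** | **38** | 39 | 41 |

The criterion thus keeps five or six of the eight noise variables. The true couple is beaten by $15\ln n+O_P(1)$.

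**Second example** The extended criterion of Maugis *et al.* (2009b) handles independent noise, but the phenomenon returns with correlated noise. Let the $m$ irrelevant variables form pairs, with residuals correlated within pairs and independent across pairs. A model with $S=S_0$ that contains $h$ must put all of them in the regression, with a general variance matrix. Moving one pair into $S$ and keeping the same regressors gives another model containing $h$, with at least $2(m-K-s_0-1)$ fewer parameters. With form $[p_kLC]$, the extended criterion is therefore inconsistent when $m>K+s_0+1$.

**Third example** Without the inner regression search, that is with the rule of Raftery and Dean (2006), $\sigma=0$ in (4). Assume (H1) and (H2), with $K=2$ and $q\ge n^{1/2+\alpha}$ for some $\alpha>0$. Given $x$, the $a_j$ are independent $\chi^2_1$ variables, so $\max_j a_j\ge(1+\alpha)\lambda$. By Proposition 1(iii), this rule cannot stop at $S_0$. The regressor selection introduced by Maugis *et al.* is thus essential to Theorem 3.

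## 7 Discussion

Selecting the regressors has opposite effects on the criterion and on the algorithm. In the criterion, one set $J$ serves all the discarded variables, whose variance matrix is free. The only way to exploit independence between two noise variables is then to declare one of them relevant. In the algorithm, each candidate has its own regressors, and the same independence counts in favour of its exclusion.

It follows that a better optimizer can give a worse selection. The criterion should not be used to arbitrate between the outputs of different searches. If a global criterion is wanted for the form $[p_kLC]$, one can impose $J=S$ when choosing $S$. Then $\Phi=-(K-1)|S|$, and the proof of Theorem 1 gives consistency for fixed $Q$.

The analysis assumes a known $K$, a common variance matrix and global likelihood maxima, which EM need not reach. It does not cover the final choice of $K$ and of the mixture form. Theorem 3 also leaves open the case of many mutually correlated irrelevant variables.

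# Appendices

## A The mixture likelihood

This appendix proves Proposition 1. We work on the almost sure event of Lemmas 2 and 3. Uniform limits are obtained by taking an arbitrary sequence of sets and extracting subsequences.

**Reduction to a bounded dimension.** The statistic $G(S)$ is nonnegative and invariant under invertible affine maps of $y^S$. Multiplying a mixture by the fitted regression of a new variable gives a mixture of the same form, and the Gaussian fit is multiplied by the same factor. So $G$ is nondecreasing.

One EM iteration does not decrease the likelihood. It produces a mixture with overall mean $\bar y^S$, overall variance $\hat V_S$, and component means in the convex hull of the data. By Lemma 2, its common variance lies between $cI$ and $\hat V_S$. By compactness there is a maximizer $\hat f$ with these properties. Splitting a component if necessary, its proportions are positive.

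After whitening by $\hat V_S$, the centered component means lie in a subspace of dimension $r=\min(K-1,|S|)$. The common variance is the identity on the orthogonal complement. Hence
$$\frac{\hat f(y)}{\phi(y\mid\bar y^S,\hat V_S)}=\frac{f^\circ(u)}{\phi(u)},\qquad u=F'(y-\bar y^S),\qquad F'\hat V_SF=I_r .\tag{8}$$
Here $\phi(u)$ is the standard Gaussian density and $\|F\|\le C$. The mixture $f^\circ$ on $\mathbb R^r$ has mean $0$, variance $I$, and common variance between $cI$ and $I$. Its parameters satisfy $p^\circ_k\|\mu^\circ_k\|^2\le r$. Using its heaviest component for the lower bound,
$$-C(1+\|u\|^2)\le\ln f^\circ(u)\le C.\tag{9}$$
Since $G(S)=2\sum_i\ln(f^\circ/\phi)(u_i)$ and $\sum_i\|u_i\|^2=nr$, part (i) follows.

**First order.** Let $|S|\le N+1$. Extract a subsequence along which:

- $r$ and $A=S\cap X$ are constant;
- the rows $F_A$ converge to $F_0$, and $F_{S\cap W}'F_{S\cap W}\to\Omega$;
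- the proportions and common variance of $f^\circ$ converge, as do the means of the components with a positive limiting proportion.

Then $f^\circ$ converges uniformly to a mixture $f^\circ_\infty$ with at most $K$ components. By Lemma 3 and (9),
$$G(S)/n\to2\,\mathbb E\ln(f^\circ_\infty/\phi)(u),\qquad u=F_0'y^A+\Omega^{1/2}\xi,$$
where $\xi$ is an independent standard Gaussian vector and $u$ has variance $I$.

Under $\phi_A\otimes\phi$ the vector $u$ is standard Gaussian. Therefore $f_\infty(y^A,\xi)=\phi_A(y^A)\phi(\xi)(f^\circ_\infty/\phi)(u)$ is a Gaussian mixture density, and the limit equals
$$g(A)-2\,\mathrm{KL}[h_A\otimes\phi,\ f_\infty].$$
On the other hand $G(S)\ge G(A)\ge ng(A)-o(n)$, as is seen by evaluating the likelihood at $h_A$. This proves (ii), and also shows that $f_\infty=h_A\otimes\phi$.

**Consistency of the discriminant vectors.** For (iii), replace $y^S$ by $v=(x,\varepsilon^T)$, with variance $V$ and empirical variance $\hat V$. To a mixture on $v$ attach $\theta=(p,\delta)$, where $\delta$ has columns $\delta_k=\Sigma^{-1}(\mu_k-\mu_K)$, $k<K$. Put $\delta_K=0$. In the true value $\theta^*$, the rows of $\delta$ indexed by $T$ vanish.

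Repeat the previous argument with $x$ in place of $y^A$ and $\varepsilon^T$ in place of the noise. By identifiability, $f_\infty=h_{S_0}\otimes\phi$ forces $\hat p\to p^*$ after relabelling. It also forces the logarithms of the ratios of the components to agree.

By (8), $\hat\delta_k=F\delta_k^\circ$, where $\delta^\circ_k$ is the corresponding vector of $f^\circ$. Its limit $\delta^\infty_k$ satisfies $(\delta^\infty_k)'u=(\delta^*_{k,S_0})'x$. That is, $F_0\delta_k^\infty=\delta^*_{k,S_0}$ and $\Omega\delta_k^\infty=0$. Hence $\|\hat\theta-\theta^*\|\to0$ in Euclidean norm, uniformly in $T$.

**Elimination of the variance matrix.** Given $\theta$, a mean $\mu$ and a variance $V$, exactly one mixture $f_\theta$ has these characteristics. Indeed, let $\beta$ have columns $\beta_k=\delta_k-\sum_lp_l\delta_l$, and let $P=\operatorname{diag}(p)$. The requirements are
$$\mu_k=\mu+\Sigma\beta_k,\qquad \Sigma+\Sigma\beta P\beta'\Sigma=V .$$
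In coordinates where $V=I$, their unique positive definite solution is $2\Sigma^{-1}=I+(I+4\beta P\beta')^{1/2}$.

The matrix $H=\beta'\Sigma\beta$ satisfies $H+HPH=\beta'V\beta$, so
$$2P^{1/2}HP^{1/2}=(I+4P^{1/2}\beta'V\beta P^{1/2})^{1/2}-I .$$
Thus $H$ is a smooth function of $p$ and $\Gamma=\delta'V\delta$, whatever the dimension. Define
$$\kappa_k(p,\Gamma)=\ln p_k-\tfrac12H_{kk}+\tfrac12\ln\det(I+PH)-\tfrac12\operatorname{tr}(PH),\qquad \ell(\eta,p,\Gamma)=\ln\sum_{k=1}^Ke^{\eta_k+\kappa_k(p,\Gamma)},$$
with $\eta_K=0$. We have
$$f_\theta(v)=\phi(v\mid\mu,\Sigma)\sum_kp_ke^{\beta_k'(v-\mu)-H_{kk}/2},\qquad\Sigma^{-1}V=I+\beta P\beta'\Sigma .$$
Therefore $\ln[f_\theta(v)/\phi(v\mid\mu,V)]$ and $\ell(\delta'(v-\mu),p,\Gamma)$ have the same integral under any law with mean $\mu$ and variance $V$. Taking the empirical law,
$$G(S)=2n\max_\theta\mathcal L_n(\theta),\qquad\mathcal L_n(\theta)=\frac1n\sum_i\ell(\delta'\tilde v_i,\,p,\,\delta'\hat V\delta).$$
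Taking the true law, $\mathcal L(\theta)=\mathbb E\,\ell(\delta'v,p,\delta'V\delta)$ equals a constant minus $\mathrm{KL}[f_{\theta^*},f_\theta]$. So $\mathcal I=-\nabla^2\mathcal L(\theta^*)$ is the Fisher information of the family $f_\theta$ with the true mean and variance.

**The information matrix.** Let $\tau_k(x)$ be the true posterior probability of cluster $k<K$. Let $\rho_k(x)$ be its residual after linear regression on $(1,x)$, and let $M$ be the variance matrix of $(\rho_k(x))_{k<K}$. A combination of the $\tau_k$ that is affine in $x$ is bounded, hence constant, hence trivial by linear independence of the $K$ component densities. So $M$ is positive definite.

The function $\ln f_\theta(v)-\ell(\delta'v,p,\Gamma)$ is a polynomial of degree at most two in $v$. For $j\in T$, the derivative of $\Gamma$ in $\delta_{jk}$ vanishes at $\theta^*$. The score of $\delta_{jk}$ is therefore $\tau_k(x)\varepsilon^j$ plus such a polynomial. It is also orthogonal to all these polynomials, because the mean and variance of $f_\theta$ are fixed. Hence it equals $\rho_k(x)\varepsilon^j$. The other scores depend on $x$ alone, so
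$$\mathcal I=\operatorname{diag}(\mathcal I_0,M,\dots,M),$$
where $\mathcal I_0$ is the information for $T=\emptyset$.

A null direction of $\mathcal I_0$ would give a vanishing combination of the component densities with polynomial coefficients. Exponentials with distinct linear exponents are independent over the polynomials. So the proportions, means and common variance would all have zero derivative in this direction, and the direction is zero. The eigenvalues of $\mathcal I$ thus lie in $[c,C]$.

**Second order.** We claim that $\nabla^2\mathcal L_n=-\mathcal I+o(1)$ in operator norm, uniformly in $T$ and on any shrinking ball around $\theta^*$.

The second derivative of $\mathcal L_n$ in a unit direction $(\pi,\zeta)$ is the empirical mean of a fixed continuous function of
$$\delta'\tilde v_i,\quad\zeta'\tilde v_i,\quad p,\quad\pi,\quad\delta'\hat V\delta,\quad\delta'\hat V\zeta,\quad\zeta'\hat V\zeta .$$
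This function is bounded by $C(1+\|\zeta'\tilde v_i\|^2)$, since the first two derivatives of $\ell$ are bounded uniformly in $\eta$. Take any sequence of sets, of points with $\|\theta-\theta^*\|\to0$, and of unit directions. Extract a subsequence along which $\pi$, $\zeta_{S_0}$ and $\zeta_T'\zeta_T$ converge. By Lemma 3, this second derivative has the same limit as that of $\mathcal L$ at $\theta^*$. The claim follows.

Let $\hat\theta_0$ be the estimate for $T=\emptyset$, completed by zero rows, and put $e=\nabla\mathcal L_n(\hat\theta_0)$. For $\|\omega\|\to0$, Taylor's formula gives
$$\mathcal L_n(\hat\theta_0+\omega)-\mathcal L_n(\hat\theta_0)=e'\omega-\tfrac12(1+o(1))\,\omega'\mathcal I\omega .$$
Since the gradient vanishes at $\hat\theta$, we have $\|e\|\le C\|\hat\theta-\hat\theta_0\|\to0$. Taking $\omega=\hat\theta-\hat\theta_0$ for an upper bound and $\omega=\mathcal I^{-1}e$ for a lower bound,
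$$G(S)-G(S_0)=(1+o(1))\,n\,e'\mathcal I^{-1}e .$$

It remains to compute $e$. The gradient in $\delta$ at $\hat\theta_0$ has the form $n^{-1}\tilde v'(\hat\tau+\tilde xZ)$. Here $\tilde v$ and $\tilde x$ are the centered data matrices, $\hat\tau$ is the $n\times(K-1)$ matrix of fitted posterior probabilities, and $Z$ depends on the observations of $x$ only. The components of $e$ for $p$ and for the rows in $S_0$ vanish. Hence $\hat\tau+\tilde xZ$, once centered, is the least squares residual $\hat\rho$ of $\hat\tau$ on $(1,x)$.

Row $j\in T$ of the gradient is thus $(\varepsilon^j)'\hat\rho/n$, and $\hat\rho'\hat\rho/n\to M$. This gives (iii), with $\Pi$ the projector on the columns of $\hat\rho$. Given $x$, each $a_j$ is $\chi^2_{K-1}$, and a union bound gives $\max_ja_j\le C\lambda$. □

## B The regression step

This appendix proves Proposition 2.

**Proof of (i).** By Lemma 2, every residual sum of squares lies in $[cn,Cn]$, and the least squares coefficients $\hat\beta$ of $y^j$ on $y^R$ satisfy $\|\hat\beta\|\le C$. Deleting $l\in R$ raises RSS by at most $n\hat V_{ll}\hat\beta_l^2$. Since this deletion does not increase BIC,
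$$\lambda\le n\ln\frac{\mathrm{RSS}(R\setminus l)}{\mathrm{RSS}(R)}\le Cn\hat\beta_l^2 .\tag{10}$$
Summing over $l$ gives $|R|\lambda\le Cn$, and (i) follows from (4).

**Proof of (ii).** By Lemma 3, $\hat\beta$ is within $o(1)$ in Euclidean norm of its population value, which vanishes on $W$. Summing (10) over $R\cap W$ gives $|R|\lambda=o(n)$.

Likewise $\mathrm{RSS}(R')/n=\upsilon(R')+o(1)$ for $R'\subseteq S$, where the population residual variance $\upsilon$ takes finitely many values. If $\upsilon(R)>\upsilon(S)$, the population residual is correlated with some $y^l$, $l\in S\setminus R$, and adding $l$ increases BIC. Hence $\upsilon(R)=\upsilon(S)$, and (ii) follows.

**Proof of (iii).** By (H2), after rescaling, $y^j$ is a linear function of $x$ plus $\varepsilon^j$. Since $\upsilon(R)=\upsilon(S)$, the set $R$ contains the variables appearing in this function. For every $R'\subseteq S$ containing them,
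$$\mathrm{RSS}(R')=\|\tilde\varepsilon^j\|^2-z_{R'}'\hat V_{R'}^{-1}z_{R'}=n(1+o(1)),\qquad z_l=\langle\tilde y^l,\varepsilon^j\rangle/\sqrt n .$$
Given $y^l$, the variable $z_l$ is $\mathcal N(0,\hat V_{ll})$. A union bound over the pairs $(j,l)$ gives $z_l^2\le C\lambda$, so $\|z_S\|^2\le C|S|\lambda$.

Put $b(A)=z_A'V_A^{-1}z_A$ for $A\subseteq X\setminus j$. This is nondecreasing in $A$. By Lemma 3,
$$z_{R'}'\hat V_{R'}^{-1}z_{R'}=b(R'\cap X)+\sum_{l\in R'\cap W}c_{jl}+o(|S|\lambda).\tag{11}$$

*Contribution of the noise regressors.* For $l\in S\cap W$, let $e_l=n\ln[\mathrm{RSS}(R\setminus l)/\mathrm{RSS}(R\cup l)]$. The usual updating formulas give $e_l=(1+o(1))\check z_l^2$, where
$$\check z_l=(\hat V_R^{-1}z_R)_l\ \ \text{if }l\in R,\qquad\check z_l=z_l-\hat V_{lR}\hat V_R^{-1}z_R\ \ \text{if }l\notin R .$$
Now $\hat V_S=V_S+o(1)$ in operator norm, and $V_S$ is block diagonal with an identity block on $W$. Hence $\|\check z-z_{S\cap W}\|=o(\|z_S\|)$, and $\sum_l|e_l-c_{jl}|=o(|S|\lambda)$.

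The local optimality of $R$ means that $e_l\ge\lambda$ on $R$ and $e_l\le\lambda$ off $R$. Therefore
$$\sum_{l\in(S\setminus R)\cap W}(\lambda-c_{jl})=\sum_{l\in S\cap W}(\lambda-e_l)_++o(|S|\lambda)=w_j(S\cap W)+o(|S|\lambda).$$
With $A=S\cap X$ and $A'=R\cap X$, formulas (4) and (11) yield
$$\sigma(S,j)=w_j(S\cap W)+|A\setminus A'|\lambda+b(A')-b(A)+o(|S|\lambda).\tag{12}$$
This proves the first assertion of (iii). It also proves the second one when $j\in U$, because $a_j$ and $b(X\setminus j)$ are $O_P(1)$ for these finitely many variables.

*Contribution of the other regressors.* Let $j\in W$. By local optimality and (11), $b(A')-b(A'\setminus l)\ge\lambda-o(|S|\lambda)$ for each $l\in A'$. If $|A'|\le1$, it follows that
$$|A\setminus A'|\lambda+b(A')\ge s_0\lambda-o(|S|\lambda).$$

Suppose that $|A'|\ge2$. The difference $b(A')-b(A'\setminus l)$ is the squared coordinate of $V_{A'}^{-1/2}z_{A'}$ along the direction of column $l$ of $V_{A'}^{-1/2}$. Two such directions have an absolute cosine at most $\vartheta$, for a constant $\vartheta<1$. The sum of two such differences is thus at most $(1+\vartheta)\,b(A')$. In all cases,
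$$|A\setminus A'|\lambda+b(A')\ge\kappa\lambda-o(|S|\lambda),\qquad\kappa=\min\{s_0,\ 2/(1+\vartheta)\}.\tag{13}$$

Finally, $a_j+b(X)$ is a quadratic form in $\varepsilon^j$ whose matrix depends only on $y^X$ and has rank at most $K-1+d$. The range of $\Pi$ is orthogonal to $\tilde x$, and $\|\Pi\varepsilon^l\|^2=O_P(1)$ for $l\in U$. This range is thus asymptotically orthogonal to the span of $\tilde y^X$, and the matrix has norm $1+o(1)$. A union bound for chi-squared variables gives
$$\max_{j\in W}\,[a_j+b(X)]\le2\ln q+o(\lambda)\le(K-1+\kappa-c)\lambda .$$
The last inequality holds because $K-1+\kappa>2$, unless $K=2$ and $s_0=1$. In that case $K-1+\kappa=2$ and $\ln q\le\gamma\lambda$. Combining this with (12), (13) and $w_j\ge0$ proves the second assertion. □

## C Technical results

Assumption (H1) is in force. The data are realized as corners of one infinite array, so that almost sure statements make sense. Two published bounds on a standard Gaussian $n'\times t$ matrix, $t\le n'$, are used.

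- Its singular values lie in $\sqrt{n'}\pm(\sqrt t+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For $t\ge2$ and $k=n'-t+1$, its smallest singular value is at most $u$ with probability at most $(eu\sqrt{n'}/k)^k$ (Chen and Dongarra, 2005; see Halko *et al.*, 2011, Proposition A.3).

In particular, the matrix $E$ with columns $\varepsilon^j$ satisfies $\|E\|\le3\sqrt n$ for large $n$, almost surely.

**Lemma 1.** *The function $g$ is nondecreasing and $g(S)=g(S\cap X)$. If $S\supseteq S_0$, then $g(S)=g(S_0)$. Otherwise $g(S)<g(S\cup j)\le g(S_0)$ for some $j\notin S$.*

*Proof.* By the chain rule, $g(S\cup j)-g(S)$ is twice the mean divergence between the law of $y^j$ given $y^S$ and its Gaussian linear regression. It is nonnegative, and it vanishes exactly when the regression residual is Gaussian and independent of $y^S$. This proves all the assertions but the last.

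When it vanishes, identifiability of the mixture on $S\cup j$ shows that the conditional law of $y^j$ given $y^S$ is the same in every cluster. If this holds for all $j\notin S$, the mean (2) does not depend on $k$, and $S\supseteq S_0$. □

**Lemma 2.** *Almost surely, for large $n$, all unit vectors $a\in\mathbb R^Q$ and all reals $m_1,\dots,m_K$,*
$$\frac1n\sum_i\min_k(a'y_i-m_k)^2\ge c .$$
*Moreover $cI\le\hat V_S\le CI$ for all $S$.*

*Proof.* Condition on the true labels and fix an assignment $k(i)$ of the observations to $K$ groups. Project $\mathbb R^n$ orthogonally to the indicator vectors of both partitions. The projected data matrix is an $n'\times Q$ standard Gaussian matrix times $\Sigma^{1/2}$, with $n'\ge n-2K$ and $\Sigma\ge cI$. Its squared smallest singular value is a lower bound for $\sum_i(a'y_i-m_{k(i)})^2$.

For small $\alpha$, the Gaussian matrix has a singular value below $\alpha\sqrt n$ with probability at most
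$$\big(2e\alpha/(1-\gamma)\big)^{(1-\gamma)n/2}\le(2K)^{-n}.$$
A union bound over the $K^n$ assignments and the Borel–Cantelli lemma give the first assertion, which implies $\hat V_S\ge cI$. The upper bound follows from $\|E\|\le3\sqrt n$ and the law of large numbers. □

The next lemma adapts to our setting a property of sparse Gaussian projections studied by Bickel *et al.* (2018).

**Lemma 3.** *Almost surely the following holds. Along any subsequence, let $B_n$ be matrices, possibly data dependent, with a fixed number of columns, at most $2N$ nonzero rows, and $B_n'B_n\to\Omega$. Let $\psi_n$ converge locally uniformly to a continuous $\psi$, with $|\psi_n|\le C(1+\|\cdot\|^2)$. Then*
$$\frac1n\sum_i\psi_n(x_i,B_n'\varepsilon_i)\to\mathbb E\,\psi(x,\Omega^{1/2}\xi),$$
*where $\xi$ is standard Gaussian and independent of $x$. In particular $\|\hat V_S-V_S\|+\|\bar y^S\|\to0$ uniformly over $|S|\le N+1$.*

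*Proof.* Since $N=o(n)$ and $Q\le n$, the matrices of bounded norm with at most $2N$ nonzero rows admit, for each $\alpha>0$, an $\alpha$-net of cardinality $e^{o(n)}$. For a bounded Lipschitz $\psi$, Hoeffding's inequality shows that the empirical mean minus its expectation tends to zero uniformly on the net, almost surely. The bound $\|E\|\le3\sqrt n$ controls the approximation by the net. Using countably many $\psi$, $\alpha$ and norm bounds, the empirical law of $(x_i,B_n'\varepsilon_i)$ converges weakly to the stated limit.

A union bound over the $e^{o(n)}$ supports shows that every submatrix of $E$ with at most $2N$ columns has singular values $(1+o(1))\sqrt n$. The second moments therefore converge too. This gives uniform integrability, and hence the assertion for $\psi_n$.

The last statement follows by applying the result to $a_n'y^S$ and to its square, for arbitrary unit vectors $a_n$. □

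**Lemma 4.** *With probability tending to one, $\sum_{\{j,l\}\subseteq T}c_{jl}\le C(t^2+t\lambda)$ for every set $T$ of $t$ irrelevant variables.*

*Proof.* Order $T$, and let $\Pi_j$ project on the centered columns that precede $j$. Since $\|E\|\le3\sqrt n$, we have $\sum_{l<j}c_{jl}\le9\|\Pi_j\varepsilon^j\|^2$. By successive conditioning, $\sum_j\|\Pi_j\varepsilon^j\|^2$ is $\chi^2_k$ with $k=t(t-1)/2$. Apply the Chernoff bound $\mathbb P(\chi^2_k\ge2k+3u)\le e^{-u}$ with $u=3t\lambda$, and sum over the at most $n^t$ sets of each size $t$. □
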